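# Almost Linear Amortized Time for Double-layered Food Packing Systems with Few Items per Package

Claude

*Autonomous unpublished manuscript*

**Abstract**

A double-layered food packing system with $n$ slots produces packages one at a time. For each package, it minimizes the total weight of the chosen items subject to a target weight $T$, and then maximizes their total duration in the hoppers. For integer weights, Karuno, Nagamochi and Wang solved this lexicographic problem in $O(nT)$ time per package, for both the upright and the diagonal type. In this paper, we show that the factor $n$ need not be paid for every package. Suppose that each operation has an optimal solution with at most $k$ items, where $k$ is given. For every integer $r\ge 1$, we solve $N$ consecutive operations exactly, deterministically and on-line in $(nT+NT^{1+1/r})(k\log n)^{O(r)}$ total time. For $N\ge n$, the amortized time per package is thus $T^{1+o(1)}$ whenever $k\log n=T^{o(1)}$. A variant takes amortized time $T(\log n)^{O(1)}$ for constant $k$. We also prove that the exponent one of $T$ in the former amortized bound cannot be lowered under the Strong Exponential Time Hypothesis.

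**Key words**: Food Packing, Lexicographic Bi-criteria, Dynamic Programming, Amortized Analysis, Conditional Lower Bound.

## 1. Introduction

We study the computation performed by automatic combination weighers with two layers of hoppers. Such a system holds $2n$ items in $n$ slots. In each packing operation, it releases some items of total weight at least $T$, and the vacated hoppers are refilled. The first objective is a small total weight. The second is a large total priority, where the priority of an item is the time it has spent in the system. Karuno, Nagamochi and Wang$^{(1)}$ formulated this problem for the upright and diagonal types of slots, and their Theorem 1 solves it in $O(nT)$ time. A series of $N$ packages then takes $O(NnT)$ time.

A package usually contains few items. For example, the weights used in the experiments of Ref. (1) allow at most six items in an optimal package, whatever $n$ is. Consecutive instances are therefore almost equal. This is not easy to exploit, because we do not know in advance which items will leave, and the removal of one item may invalidate almost every entry of the dynamic programming table.

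We show that the work can nevertheless be shared. Let $k$ be a given integer such that each operation has an optimal solution with at most $k$ items. For both types, we give exact deterministic on-line algorithms. Over $N\ge n$ operations, their amortized times per package are

$$T^{1+1/r}(k\log n)^{O(r)}\ \text{ for any integer } r\ge1, \qquad\text{and}\qquad T(k\log n)^{O(k)}.$$

If $k\log n=T^{o(1)}$, a suitable $r$ gives $T^{1+o(1)}$. We prove that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH). The improvement concerns the series of operations. We do not speed up an isolated operation, nor a series in which $k$ is comparable to $n$.

Earlier exact algorithms treat each instance separately. The single-layered system was studied in Ref. (2). A double-layered instance is a multiple-choice knapsack problem with an exact weight. Let $w_{\max}$ be the largest item weight, and let $\tilde O$ hide polylogarithmic factors. For multiple-choice knapsack, Pawlewicz$^{(3)}$ obtained $O(n+w_{\max}^4)$ time, and Vaughn$^{(4)}$ obtained randomized $\tilde O(n+w_{\max}^2\min\{n,w_{\max}\})$ time. For 0-1 knapsack, which has no slot constraints, known bounds include $\tilde O(n^{3/2}w_{\max})$ in Ref. (5) and $\tilde O(n+w_{\max}^2)$ in Refs. (6) and (7). For polynomially bounded data, truly subquadratic $(\min,+)$-convolution$^{(8)}$ has led to $\tilde O(n+w_{\max}^{1.834+\varepsilon})$ time$^{(9),(10)}$. Seddighin and Seddighin$^{(11)}$ noted a bound $\tilde O(n+T^{2-\mu})$ for such data, where $2-\mu$ is the convolution exponent, and saved almost a factor $\log\log n$ over $O(nT)$ in general. Since $T\le kw_{\max}$, our amortized bound is polynomially smaller than each of these when $k\log n=T^{o(1)}$ and $n\ge T^{\Omega(1)}$.

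For changing sets of items, approximation schemes for knapsack are known$^{(12),(13)}$, as is an exact algorithm for subset sum under insertions$^{(14)}$. It is folklore that deletions are easy if their times are known beforehand, or if there are no priorities, since one can then count solutions modulo a random prime. We know of no earlier exact algorithm that handles priorities and on-line deletions within our bounds.

Our algorithm adapts several known ideas. Section 3.2 uses the logarithmic method of Bentley and Saxe$^{(15)}$ and the congestion counters of dynamic shortest path algorithms$^{(16)-(18)}$. It is closest to Mao's algorithm$^{(18)}$, which hands congested vertices to another layer while keeping the paths already computed. Section 3.3 generates only solutions whose parts are optimal, as was done for shortest paths$^{(19)}$ and unbounded knapsack$^{(20)}$. Its enumeration follows triangle listing$^{(21)}$ and Loomis–Whitney joins$^{(22)}$. Section 3.4 uses color coding$^{(23),(24)}$.

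## 2. Problem Description

### 2.1. Constructional Features of Slots

We use the model of Ref. (1). Slot $i\in\{1,\dots,n\}$ has a weighing hopper with an item of weight $w_i$, and a booster with an item of weight $b_i$. Binary variables $x_i$ and $y_i$ indicate whether these two items are chosen. The permitted choices are

$$\langle x_i,y_i\rangle\in\begin{cases}\{\langle0,0\rangle,\langle0,1\rangle,\langle1,1\rangle\}&\text{for the upright type},\\ \{\langle0,0\rangle,\langle0,1\rangle,\langle1,0\rangle\}&\text{for the diagonal type}.\end{cases}\tag{1}$$

After an operation, empty boosters receive the items of their weighing hoppers, and empty weighing hoppers receive new items, until all hoppers are full. A slot from which nothing was chosen keeps both of its items.

An item that arrived at time $\ell'$ has priority $\ell-\ell'+1$ in operation $\ell$. The initial items may have any integer arrival times $\ell'\le1$. We write $\gamma_i$ and $\lambda_i$ for the current priorities of the items of weights $w_i$ and $b_i$.

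### 2.2. Formulations

In one operation, we seek $(x,y)$ that satisfies Eq. (1) and $f_1(x,y)\ge T$. It must minimize $f_1$ and, subject to this, maximize $f_2$, where

$$f_1(x,y)=\sum_{i=1}^n(w_ix_i+b_iy_i),\qquad f_2(x,y)=\sum_{i=1}^n(\gamma_ix_i+\lambda_iy_i).\tag{2}$$

We denote the optimal values by $T^*$ and $G^*$. The problem for the whole series, for either type, is the following.

**SERIES_PACK.** For $\ell=1,\dots,N$, output the chosen items of an optimal solution of operation $\ell$. The weights of the replacement items are revealed only after this output, and they may depend on all outputs so far.

As in Ref. (1), all weights are positive integers smaller than $T$, and every instance is feasible. We are also given an integer $k\ge2$ such that every instance has an optimal solution with at most $k$ items.

The value $k=2n$ is always valid. If all weights are at least $w_{\min}$, then $k=\lceil T/w_{\min}\rceil$ is also valid. Indeed, some item can be removed from an optimal solution without violating Eq. (1), and the remaining items must weigh less than $T$.

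Arithmetic operations and comparisons take unit time. In time bounds, $\log z$ means $\max\{2,\log_2z\}$.

## 3. Dynamic Programming

We first treat an abstract problem on lists. Tables for a few lists are maintained under updates, and the table for all lists is assembled from them. We then apply these procedures to SERIES_PACK.

### 3.1. Tables of Best Tuples

Let $A_1,\dots,A_m$ be disjoint lists, each holding at most $\nu$ elements at any time. An element $e$ has a *size* $a(e)\in\{0,\dots,L-1\}$, an integer *value* $v(e)$, and a distinct integer identifier. An *update* inserts or deletes one element.

For $S\subseteq\{1,\dots,m\}$, an *$S$-tuple* consists of one element from each $A_c$ with $c\in S$. Its size and value are the sums over its elements. Of two $S$-tuples, the one with larger value is *better*. Ties are broken lexicographically by the identifiers, read in increasing order of $c$. This is a total order, and adding the same element to two tuples preserves their order.

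Let $\pi_S(p)$ be the best $S$-tuple of size $p$. If there is none, let $\pi_S(p)=\bot$, which is worse than every tuple. The *table of $S$* consists of $\pi_S(0),\dots,\pi_S(L-1)$. If $\pi_S(p)$ contains $e\in A_c$, then

$$\pi_S(p)\setminus\{e\}=\pi_{S\setminus\{c\}}(p-a(e)).\tag{3}$$

Otherwise, adding $e$ to the right-hand side would give a better tuple of size $p$.

### 3.2. Maintaining the Table of a Few Lists

Fix $S$ with $|S|=j\ge1$. In each list, only the best element of each size can occur in the table. We keep the elements of each list and size in a balanced search tree, and pass only the best one to the structure below. An update then costs $O(\log\nu)$ time and causes at most one deletion followed by at most one insertion. Hence we may assume $\nu\le L$. Put

$$H=\lceil\log_2(j\nu)\rceil,\qquad \Lambda=H+1,\qquad \tau_h=\left\lceil\frac{2j\Lambda L}{2^h}\right\rceil\quad(0\le h\le H).\tag{4}$$

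We distribute the elements over levels so that an entry at level $h$ can be recomputed by trying at most $2^h$ elements. No element is allowed to occur in more than $\tau_h$ entries of that level. This makes every deletion cheap. The structure has three parts.

- Each present element either waits in a queue or belongs to one of the *levels* $B_0,\dots,B_H$. The queue is empty between updates.
- For each $h$ and each $c\in S$, a recursive copy $D_{h,c}$ maintains the table of $S\setminus\{c\}$ for the lists restricted to $B_h\cup\dots\cup B_H$. Every change of the levels is passed to these copies at once. For $j=1$, a copy is just the fixed table of the empty set.
- Level $h$ has entries $P_h(0),\dots,P_h(L-1)$, initially $\bot$, and a counter $\kappa_h(e)$ for every present element $e$, initially zero.

We use the following procedures.

**Evaluate$(h,p)$.** For each $c\in S$ and each $e\in B_h\cap A_c$ with $a(e)\le p$, form a candidate by adding $e$ to the tuple of size $p-a(e)$ in the table of $D_{h,c}$, if that tuple exists. Store the best candidate in $P_h(p)$, or $\bot$ if there is none. Increase $\kappa_h(f)$ by one for every element $f$ of the stored tuple. If $\kappa_h(f)$ reaches $\tau_h$, *withdraw* $f$, that is, move it from its level to the queue. Entries $P_g(\cdot)$ that contain a withdrawn element are left unchanged.

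**Place$(e)$.** Suppose that this is the $t$-th call of Place, and let $h\le H$ be the largest integer such that $2^h$ divides $t$. Move $e$ and all elements of $B_0,\dots,B_{h-1}$ into $B_h$. Reset all entries and counters of levels $0,\dots,h$. Then call Evaluate$(h,p)$ for $p=0,\dots,L-1$.

**Update.** An inserted element is put in the queue. A deleted element is removed from its level, and Evaluate$(h,p)$ is called for every entry $P_h(p)$ that contains it. In both cases, we then place waiting elements one at a time until the queue is empty. Finally, for each $p$, we output the best of $P_0(p),\dots,P_H(p)$ as $\pi_S(p)$.

We call this algorithm Level_DP.

**Lemma 1** *Starting from $j\ge1$ empty lists, Level_DP maintains their table under any on-line sequence of $u$ updates in $(u+1)L(j\log\nu)^{O(j)}$ total time.*

**Proof.** We use induction on $j$, so the recursive copies may be assumed correct.

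*Correctness.* Let $\mathcal T_h$ be the set of $S$-tuples whose elements all lie in levels, the lowest of which is $h$. Call $P_h(p)$ *sound* if both of the following hold:

- it is $\bot$ or a tuple of present elements of size $p$;
- it is at least as good as every tuple of size $p$ in $\mathcal T_h$.

Evaluate$(h,p)$ finds the best tuple of size $p$ in $\mathcal T_h$, so it makes the entry sound. A withdrawal preserves soundness, because the element remains present and the sets $\mathcal T_g$ only shrink. A deletion can spoil only entries containing the deleted element, and these are evaluated again.

A placement into $B_h$ empties $\mathcal T_g$ for $g<h$ and leaves $\mathcal T_g$ unchanged for $g>h$. It then evaluates all entries of level $h$. Hence all entries are sound at the end of an update. At that time every $S$-tuple belongs to some $\mathcal T_h$, so the output is correct.

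*Two invariants.* First, $|B_h|\le2^h$. For $h=H$, this follows from $j\nu\le2^H$. If the $t$-th placement fills $B_h$ with $h<H$, then $t-2^h$ is a multiple of $2^{h+1}$. Levels $0,\dots,h$ were therefore empty after $t-2^h$ placements, and only $2^h$ elements have been placed since.

Second, each element occurs in at most $\tau_h$ entries of level $h$. Every occurrence has been counted by its counter since the last reset. Once the counter reaches $\tau_h$, the element leaves $B_h\cup\dots\cup B_H$. It can return only through a placement into a level $g\ge h$, and such a placement resets level $h$.

*Number of placements.* At any moment, let $u$ and $t$ be the numbers of updates and placements begun so far. Let $E_h$ be the number of evaluations at level $h$. At most $t/2^h$ placements fill $B_h$, and a deletion directly causes at most $\tau_h$ evaluations at level $h$. Thus

$$E_h\le \frac{Lt}{2^h}+\tau_hu.\tag{5}$$

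An evaluation increases at most $j$ counters, and a withdrawal caused by level $h$ requires $\tau_h$ increases of one counter. Every placement follows an insertion or a withdrawal. By Eqs. (4) and (5),

$$t\le u+\sum_{h=0}^H\frac{jE_h}{\tau_h}\le u+\frac t2+j\Lambda u,\qquad\text{and so}\qquad t\le4j\Lambda u.\tag{6}$$

Since this holds at every moment, each update terminates.

*Running time.* We first exclude the work inside the copies. An evaluation at level $h$ takes $O(j2^h)$ time. Since $2^H<2jL$, we have $\tau_h2^h\le4j\Lambda L$. By Eqs. (5) and (6), all evaluations take $O(j^2\Lambda^2Lu)$ time. Moving elements, resetting, searching for entries that contain a deleted element, and writing the output take $O(j\Lambda L)$ time per placement or update. This is within the same bound.

From the placement of an element until its next withdrawal or deletion, its level never decreases. In that period it enters and leaves each of the $j\Lambda$ copies at most once. Hence the copies together receive at most $2j\Lambda t\le8j^2\Lambda^2u$ updates.

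The total time, including initialization, is therefore at most $C_jL(u+1)$, where $C_0=O(1)$ and

$$C_j\le8j^2\Lambda^2C_{j-1}+O(j^2\Lambda^2).$$

The value of $\Lambda$ does not grow in the recursion, and $\Lambda=O(\log(j\nu))$. Thus $C_j=(j\log\nu)^{O(j)}$. ∎

### 3.3. Joining Overlapping Tables

The bound of Lemma 1 is exponential in the number of lists, so we use it only for sets of at most $r$ lists. Larger tables can be obtained from overlapping smaller ones without reading the lists again.

Let $c_0,c_1,\dots,c_r$ be distinct members of $S$, and let $R_i$ be the set of tuples in the table of $S\setminus\{c_i\}$. Then $|R_i|\le L$. For $\pi\in R_0$ and $1\le i\le r$, let $G_i(\pi)$ be the set of tuples in $R_i$ that agree with $\pi$ on $S\setminus\{c_0,c_i\}$.

For each $\pi\in R_0$, we choose an index $i$ for which $|G_i(\pi)|$ is smallest. For each tuple in this $G_i(\pi)$, we form a candidate by adding its element of $A_{c_0}$ to $\pi$. For each size $p<L$, we keep the best candidate. We call this algorithm Join_DP.

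**Lemma 2** *Let $r\ge1$. Given the tables of $S\setminus\{c_0\},\dots,S\setminus\{c_r\}$, Join_DP computes the table of $S$ in $O(r^2mL^{1+1/r})$ time.*

**Proof.** Every candidate is an $S$-tuple. Conversely, let $\pi^*=\pi_S(p)\ne\bot$. By Eq. (3), removing the element of $A_{c_i}$ from $\pi^*$ gives a tuple $\pi_i\in R_i$. We have $\pi_i\in G_i(\pi_0)$ for every $i\ge1$. Hence $\pi^*$ is a candidate, whichever index is chosen for $\pi_0$.

We next count the candidates. For $1\le i\le r$, an *$i$-line* is a maximal set of tuples in $R_0$ that agree outside $c_i$. Put $\theta=L^{1/r}$. We claim that every nonempty $Y\subseteq R_0$ meets some line in at least one and at most $\theta$ tuples.

Suppose otherwise, and put $d=\lfloor\theta\rfloor+1$. We show by induction on $i$ that each $\pi\in Y$ agrees outside $\{c_1,\dots,c_i\}$ with at least $d^i$ tuples of $Y$. This is trivial for $i=0$. For $i\ge1$, the $i$-line through $\pi$ contains at least $d$ tuples of $Y$. Each of them agrees outside $\{c_1,\dots,c_{i-1}\}$ with at least $d^{i-1}$ tuples of $Y$. These families are disjoint, because they differ at $c_i$. For $i=r$, we obtain $|Y|\ge d^r>L$, a contradiction.

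Start with $Y=R_0$. Repeatedly take a line given by the claim, assign its remaining tuples to it, and remove them from $Y$. Each line receives at most $\theta$ tuples. The set $G_i(\pi)$ is the same for all $\pi$ on one $i$-line, and different $i$-lines have disjoint sets $G_i$. Therefore the number of candidates is

$$\sum_{\pi\in R_0}\min_{1\le i\le r}|G_i(\pi)|\le\theta\sum_{i=1}^r|R_i|\le rL^{1+1/r}.\tag{7}$$

Each candidate takes $O(m)$ time. The sets $G_i(\pi)$ and their cardinalities are located by sorting and binary search in $O(rmL\log L)$ time. Since $\log L=O(rL^{1/r})$, the bound follows. ∎

Applying Lemma 2 to all subsets would require $2^m$ tables. The next lemma shows that far fewer suffice.

**Lemma 3** *Let $m\ge2$ and $r\ge1$. Given the tables of all sets of at most $r$ lists, the table of $\{1,\dots,m\}$ can be computed in $m^{O(r)}L^{1+1/r}$ time.*

**Proof.** A *run* of $S$ is a maximal set of consecutive integers in $S$. Let $\mathcal F$ be the family of subsets of $\{1,\dots,m\}$ with at most $r+1$ runs. It contains $\{1,\dots,m\}$ and has at most $(m+1)^{2r+2}$ members.

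Consider $S\in\mathcal F$ with $|S|>r$. If $S$ has $r+1$ runs, let $c_0,\dots,c_r$ be their largest members. Removing one of them creates no new run. If $S$ has at most $r$ runs, take any $r+1$ members of $S$. Removing one of them creates at most one new run. In both cases, every $S\setminus\{c_i\}$ belongs to $\mathcal F$. Hence Lemma 2 gives the tables of all members of $\mathcal F$ in increasing order of cardinality. ∎

### 3.4. Packing Algorithms

We now return to SERIES_PACK. By Eq. (1), each slot has two nonempty choices, and we represent each of them by an element. If a choice has $q$ items of total weight $z$, and their arrival times sum to $\sigma$, its element $e$ has

$$a(e)=qkT+z,\qquad v(e)=-\sigma.\tag{8}$$

These numbers stay fixed as long as the slot is not used. Put $L=(k+1)kT$. Since $k\ge2$, every element has size less than $L$.

Let $\mathcal P$ be the set of the first $k^2\lceil\log n\rceil$ primes. Each of them is $(k\log n)^{O(1)}$. For each $m\in\mathcal P$, we form lists $A_1,\dots,A_m$. List $A_c$ contains the elements of all slots $i\equiv c\pmod m$, together with a permanent null element of size and value zero. Thus we may take $\nu=2n+1$.

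Both elements of a slot lie in the same list, so every tuple represents a choice satisfying Eq. (1). A tuple of size $p<L$ has at most $k$ items, and hence weighs less than $kT$. Its number of items is therefore $q=\lfloor p/(kT)\rfloor$. If its value is $v$, then in operation $\ell$ it has

$$f_1=p\bmod kT,\qquad f_2=q(\ell+1)+v.\tag{9}$$

In particular, aging never changes which tuple of a given size has the largest priority.

Fix $r\ge1$. For each $m\in\mathcal P$, we maintain the tables of all sets of at most $r$ lists by Level_DP. After inserting the initial elements, we perform each operation in three steps.

1. For each $m\in\mathcal P$, compute the table of $\{1,\dots,m\}$ by Lemma 3.
2. Among the tuples in these tables with $f_1\ge T$, output one that minimizes $f_1$ and then maximizes $f_2$.
3. For every slot used, delete its two elements and, after the refill, insert its two new elements.

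We call this algorithm Series_DP$(r)$. We also use a variant, Series_SDP, for small $k$. It takes $r=k$, omits Step 1, and in Step 2 scans the tables of all sets of at most $k$ lists.

**Theorem 1** *Consider SERIES_PACK of either type, with the bound $k$ of Section 2.2.*

*(a) For every integer $r\ge1$, Series_DP$(r)$ solves it in $(nT+NT^{1+1/r})(k\log n)^{O(r)}$ time.*

*(b) Series_SDP solves it in $(n+N)\,T\,(k\log n)^{O(k)}$ time.*

*Both algorithms are deterministic, and the constants in the exponents are absolute.*

**Proof.** Fix an operation and an optimal solution with $q^*\le k$ items. Let $J$ be the set of slots it uses. The product of the differences $i'-i$ over all pairs $i<i'$ in $J$ is a positive integer of at most $n^{k^2/2}$. It has fewer than $|\mathcal P|$ distinct prime divisors. Hence, for some $m\in\mathcal P$, the slots of $J$ lie in distinct lists.

For this $m$, the solution is an $S$-tuple with $|S|\le k$. After adding null elements, it is also a $\{1,\dots,m\}$-tuple. Its size is $q^*kT+T^*<L$. By Eq. (9), the entry of this size in either table has weight $T^*$ and priority at least $G^*$. Every tuple considered in Step 2 is feasible, so both algorithms output an optimal solution.

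The output has at most $k$ items. Hence Step 3 makes at most $4k$ updates for each $m$, and there are at most $2n+m+4kN$ updates for this $m$ in total. There are at most $(m+1)^r$ maintained tables, each involving at most $\min\{r,m\}$ lists. We have $L=O(k^2T)$, and both $m$ and $|\mathcal P|$ are $(k\log n)^{O(1)}$. By Lemma 1, all maintenance takes $(n+N)T(k\log n)^{O(r)}$ time.

By Lemma 3, Steps 1 and 2 take $T^{1+1/r}(k\log n)^{O(r)}$ time per operation. This proves (a). In Series_SDP, Step 2 takes $T(k\log n)^{O(k)}$ time per operation, which proves (b). ∎

Taking $r=\lceil\sqrt{\log T/\log(k\log n)}\,\rceil$ in part (a) gives the first bound below. Part (b) gives the second.

**Corollary 1** *Let $N\ge n$. If $k\log n\le T$, then SERIES_PACK can be solved in amortized time*

$$T\cdot2^{O\left(\sqrt{\log T\cdot\log(k\log n)}\right)}$$

*per package, which is $T^{1+o(1)}$ when $k\log n=T^{o(1)}$. For constant $k$, it can be solved in amortized time $T(\log n)^{O(1)}$ per package.*

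## 4. Lower Bound

In this section, we show that under SETH the time per package cannot be polynomially smaller than $T$, even after any polynomial amount of preprocessing. We use the following Direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay$^{(25)}$.

*Assume SETH. For all $\alpha,\eta>0$, there is a $\delta>0$ with the following property. Given $M$ subset sum instances, each with target $O(M^\alpha)$ and at most $\delta\log M$ numbers, no algorithm decides in $O(M^{1+\alpha-\eta})$ time whether at least one of them has a solution.*

**Theorem 2** *Assume SETH, and let $C\ge1$ and $0<\varepsilon<1$ be constants. For either type, no algorithm solves SERIES_PACK in $O((nT)^C+Nn^CT^{1-\varepsilon})$ time. This holds even when $k=2n=O(\log T)$ and $N\ge n$.*

**Proof.** Put $\alpha=1/C$ and $\eta=\alpha\varepsilon/2$, and take $M$ instances as above. Let $\bar s=\Theta(M^\alpha)$ be an integer bounding their positive targets. Set

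$$n=\lfloor\delta\log M\rfloor+2,\qquad Z=(n-1)(\bar s+1),\qquad T=(n+1)(Z+n).$$

We use two packing operations for each instance. The first solves it, and the second clears the system.

Consider an instance with target $s$. Discard its numbers larger than $s$, and pad it with copies of $s+1$ to obtain positive numbers $a_1,\dots,a_{n-1}$. At least one copy is added, and the sum of these numbers is at most $Z$. Put $a_n=Z+n-s$. For the upright type, load $b_i=(n+1)a_i$ and $w_i=1$. For the diagonal type, load $w_i=(n+1)a_i$ and $b_i=1$. All weights are below $T$. The instance is feasible, because $a_n+(s+1)>Z+n$.

The unit items weigh at most $n$ together, while $T$ and all other weights are multiples of $n+1$. Dropping the unit items from a feasible solution therefore keeps it feasible, so no optimal solution contains one. Every feasible solution contains the item of weight $(n+1)a_n$, since the other items weigh at most $(n+1)Z+n<T$. Hence $T^*=T$ if and only if the subset sum instance has a solution.

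After this operation, we must supply between $1$ and $n$ new items.

- For the upright type, the remaining items weigh at most $(n+1)Z+n\le T-n$. We choose positive new weights so that all $2n$ items weigh exactly $T$ together. The second operation must take all of them.
- For the diagonal type, the items remaining in weighing hoppers weigh at most $(n+1)Z=T-n(n+1)$. We choose positive multiples of $n+1$ so that the $n$ weighing hoppers hold exactly $T$. As before, no unit item is chosen, so the second operation empties exactly the weighing hoppers.

In both cases all weights are below $T$, and the next instance can then be loaded.

Thus $N=2M$ operations decide all $M$ instances, with $n=O(\log M)$ and $T=\Theta(M^\alpha\log^2M)$. The reduction itself takes $O(n)$ time per operation. The assumed algorithm would take

$$(M+M^{1+\alpha-\alpha\varepsilon})(\log M)^{O(1)}=O(M^{1+\alpha-\eta})$$

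time, contradicting the Direct-OR theorem. ∎

## 5. Conclusions

We treated the packing operations of a double-layered system as one on-line series. For both types, and for series of at least $n$ operations with $k\log n=T^{o(1)}$, we reduced the time per package from $O(nT)$ to amortized $T^{1+o(1)}$. Both objectives are optimized exactly, and the exponent of $T$ is optimal under SETH.

The results are asymptotic, and we have conducted no numerical experiments. The logarithmic factors are large, so we do not expect a gain for machines with only a few dozen slots. It remains open whether the same bound can be guaranteed for every single operation after preprocessing, and whether the exponent of $k$ in Theorem 1(a) can be made independent of $r$.
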